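\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{CLT for Hotelling's $T^2$ based on sample principal components\\ with an arbitrary covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce $n$ observations of dimension $q$ to $p$ principal components about the hypothesized mean, and compute Hotelling's $T^2$ from the same observations. For normal data, L\"auter showed that the null distribution is exactly $F$. We prove that this calibration is universal in the linear model with i.i.d.\ light-tailed innovations, which may be skewed or discrete. The Kolmogorov distance to the $F$ law is at most $p^{-1/4}$, up to logarithmic factors, for all $p\le(1-\varepsilon)n$. The bound is uniform over all covariance matrices of rank at least $p$. It needs no eigengap, no bound on the eigenvalues and no limiting spectrum, and it allows $q\gg n$. We also treat a number of components chosen from the data. For fixed $p$ the calibration can fail, with limiting size arbitrarily close to one.
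\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{model}
y_j=\mu+\Gamma x_j\in\mathbb R^q,\qquad 1\le j\le n,
\end{equation}
where $\Gamma$ is a nonrandom $q\times m$ matrix and $X=(x_1,\dots,x_n)$ has i.i.d.\ standardized entries. When $q\ge n$, Hotelling's test for $\mu$ is undefined. A common remedy is to choose a $p\times q$ matrix $U$, put $z_j=U(y_j-\mu)$, and use
\begin{equation}\label{T2}
T^2=n\bar z^\top\mathbb S_n^{-1}\bar z,\qquad \mathbb S_n=\frac1n\sum_{j=1}^n(z_j-\bar z)(z_j-\bar z)^\top .
\end{equation}

Without reduction, Pan and Zhou \cite{PZ} proved a central limit theorem (CLT) for $T^2$ in proportional dimension. Li, Pan and Zhou \cite{LPZ} recently found sharp tail conditions for it. Lopes et al.\ \cite{LJW} drew $U$ independently of the data. Yang, Liu, Pan and Zhou \cite{YLPZ}, whose paper is our starting point, studied quadratic forms in $\bar z$ and $\mathbb S_n$ for $p\to\infty$, $p/n\to0$ and arbitrary $\Gamma$. Their motivation is principal component analysis (PCA), but their $U$ is nonrandom. In PCA, $U$ is computed from the data.

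This paper treats that case. Let $u_1,u_2,\dots$ be orthonormal eigenvectors of $\sum_j(y_j-\mu)(y_j-\mu)^\top$, in order of decreasing eigenvalue, with ties broken arbitrarily. We take
\begin{equation}\label{U}
U=(u_{l+1},\dots,u_{l+p})^\top .
\end{equation}
The usual choice is $l=0$, while $l>0$ discards leading factors. For normal data, rotational invariance shows that $\frac{n-p}{np}T^2$ has exactly the law $F_{p,n-p}$. This is the principal component test of L\"auter \cite{La} and L\"auter, Glimm and Kropf \cite{LGK}. We ask whether it stays valid without normality.

One cannot in general replace $U$ by a population counterpart. If $\Gamma=I$, for example, the selected subspace is determined by noise alone. The question concerns instead a sharply truncated sum of squared eigenvector projections; see \eqref{Q}. Silverstein \cite{Si} obtained a Brownian bridge limit for such sums when $\Gamma=I$, the dimensions are proportional and the entries are symmetric. Bai, Miao and Pan \cite{BMP} and Yang \cite{Ya} treated smooth eigenvector statistics in proportional dimension, for covariance matrices of bounded norm. Bloemendal et al.\ \cite{BKYY} described individual components for finite-rank perturbations of the identity. The anisotropic local laws of \cite{KY,MM} assume a bounded covariance and a regular spectral domain. To our knowledge, no earlier result gives the null law of \eqref{T2}--\eqref{U} for a general non-normal entry law and unrestricted $\Gamma$.

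Our proof starts from the fact that reflecting one observation through $\mu$ leaves the principal components unchanged. Under symmetry, such reflections are a classical tool \cite{Ef,Si,LPZ}. Here they do not preserve the law of the data, and the main task is to bound the resulting error. We measure every resolvent quantity against the \emph{empirical} Stieltjes transform. The Mar\v{c}enko--Pastur equation is never solved, so its stability is not needed.

The results are stated in Section 2. Section 3 derives them from four lemmas, which are proved in Appendices A.1--A.6.

\section{CLT for Hotelling's $T^2$ after PCA}
\textbf{Assumptions.}

\emph{(A.1) The entries of the $m\times n$ matrix $X$ are i.i.d.\ and real, with $\E X_{11}=0$ and $\E X_{11}^2=1$.}

\emph{(A.2) The integers $l\ge0$ and $p\ge1$ satisfy $l+p\le\min\{\operatorname{rank}\Gamma,(1-\varepsilon)n\}$, where $\varepsilon\in(0,1)$ is fixed.}

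\medskip
Put $\Sigma=\Gamma^\top\Gamma$ and $G=X^\top\Sigma X$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$. Choose orthonormal eigenvectors $w_k$ so that $X^\top\Gamma^\top u_k=\sqrt{\lambda_k}\,w_k$ when $\lambda_k>0$. With $\one=(1,\dots,1)^\top\in\mathbb R^n$, define
\begin{equation}\label{Q}
Q_j=\sum_{k\le j}(w_k^\top\one)^2,\qquad Q=Q_{l+p}-Q_l,\qquad\sigma^2=2p(1-p/n).
\end{equation}
We set $T^2=\infty$ if $\mathbb S_n$ is singular. When $\lambda_{l+p}>0$, the Sherman--Morrison formula gives
\begin{equation}\label{TQ}
T^2=nQ/(n-Q).
\end{equation}

\begin{theorem}\label{th1}
Assume (A.1) and (A.2). There is a constant $C$, depending only on $\varepsilon$, such that for every $K\ge2$ both
\[
\sup_x\Big|P\Big(\frac{Q-p}{\sigma}\le x\Big)-\Phi(x)\Big|\quad\text{and}\quad
\sup_x\Big|P\Big(\frac{n-p}{np}T^2\le x\Big)-F_{p,n-p}(x)\Big|
\]
are at most
\begin{equation}\label{rate}
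\frac{(K+\log(mn))^C}{p^{1/4}}+2mn\,\E\big[X_{11}^2I(|X_{11}|>K)\big].
\end{equation}
\end{theorem}

The next theorem lets the number of components depend on the data.

\begin{theorem}\label{th2}
Assume (A.1), $l=0$ and $(1+\varepsilon)p\le\min\{\operatorname{rank}\Gamma,(1-\varepsilon)n\}$, where $p=p_n\to\infty$. Suppose that, for some $K=K_n\ge2$, we have $K+\log(mn)=p^{o(1)}$ and the second term of \eqref{rate} tends to zero. Let $\hat p$ be any random integer with $\hat p/p\to1$ in probability. Then
\[
\frac{Q_{\hat p}-\hat p}{\sqrt{2\hat p(1-\hat p/n)}}\xrightarrow{d}N(0,1),
\]
and the $F_{\hat p,n-\hat p}$ test on the first $\hat p$ components has asymptotically its nominal level.
\end{theorem}

Growth of $p$ is necessary, even for bounded data of fixed dimension.

\begin{theorem}\label{th3}
Fix $p\ge1$ and $\alpha,\vartheta\in(0,1)$. There are an integer $m$ and a standardized two-point law such that, for $\Gamma=I_m$ and $l=0$, the $F$ test of nominal level $\alpha$ has size at least $1-\vartheta$ for all large $n$.
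\end{theorem}

\begin{rmk}
If $\E\exp(|X_{11}|^a)<\infty$ for some $a>0$, then \eqref{rate} tends to zero for a suitable $K$ as soon as $p\ge(\log mn)^{C'}$, where $C'=C'(a,\varepsilon)$. So $m$ may grow like the exponential of a power of $p$. If $p\ge(mn)^c$, finitely many moments suffice. Replacing $\Gamma$ by $U\Gamma$ for a nonrandom $U$ with $p$ rows gives the setting of \cite{YLPZ}. Our tail conditions are stronger than the four moments used there. We do not claim that they, the logarithmic factor or the exponent $1/4$ are optimal.
\end{rmk}

\begin{rmk}
As in \cite{La}, the components must be taken about the hypothesized mean. Suppose that the centered sample covariance matrix is used instead, with normal data, $\Gamma=I_q$, $q/n\to c>0$, $p\to\infty$ and $p/n\to0$. Then $U$ is independent of $\bar y$ and the selected eigenvalues tend to $(1+\sqrt c)^2$. Hence $T^2/p\to(1+\sqrt c)^{-2}$ rather than $1$.
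\end{rmk}

\section{Outline of the proofs}
By the truncation in Appendix A.5, we may assume $|X_{ij}|\le K$. Put $L=K+\log(mn)$, so that $\|X\|_F^2\le e^L$. Appending zero columns to $\Gamma$, we assume $m\ge n^3$; this multiplies $L$ by at most four. Constants $c,C$ depend only on $\varepsilon$. By enlarging $K$, we may suppose that $L$ exceeds any given constant. We may also suppose that $p$, and hence $n$, exceeds any given power of $L$, since otherwise \eqref{rate} is trivial.

We write $a\prec b$ for $|a|\le L^Cb$. An event is \emph{likely} if its probability is at least $1-e^{-cL^2}$, and \emph{very likely} if it is at least $1-e^{-cL^4}$.

\begin{lemma}\label{lem1}
There are $M=e^{C_*L}$, with a constant $C_*\ge4$, and a nonrandom symmetric matrix $\Sigma^\circ$ with spectrum in $[M^{-1},M]$, such that the following is likely: $\lambda_{l+p}>0$, and replacing $\Sigma$ by $\Sigma^\circ$ changes $Q$ by at most $L^C$.
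\end{lemma}

Outside the proof of this lemma, we therefore assume
\begin{equation}\label{cond}
M^{-1}I\preceq\Sigma\preceq MI .
\end{equation}

\subsection{Resolvent estimates}
Let $\mathbb D_j=\{z=E+i\eta:|E|\le M^j,\ M^{-j}\le\eta\le M^j\}$. As in \cite{KY}, we use the linearization
\[
\cG(z)=\begin{pmatrix}-\Sigma^{-1}&X\\X^\top&-zI\end{pmatrix}^{-1}=\begin{pmatrix}A&B\\B^\top&R\end{pmatrix},
\]
in which $R=(G-z)^{-1}$, $B=\Sigma XR$ and $A=\Sigma XRX^\top\Sigma-\Sigma$. We regard $\mathbb C^m$ and $\mathbb C^n$ as subspaces of $\mathbb C^{m+n}$. The index $a$ refers to the first and the indices $i,j$ to the second. Write $\cG v=(h_v,g_v)\in\mathbb C^m\times\mathbb C^n$ and $\cG_{vv'}=v^\top\cG v'$. The resolvent identity gives
\begin{equation}\label{ward}
\Im\cG_{vv}=\eta\|g_v\|^2\qquad\text{for real }v.
\end{equation}
Define the random quantities
\[
\zeta=\tr R,\qquad s=-\frac1{z+\tr A},\qquad \Pi=-(\Sigma^{-1}+\zeta)^{-1},\qquad S=\one^\top R\one-\zeta,
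\]
\[
N=N(z)=\eta\Im\zeta=\eta^2\|R\|_F^2=\sum_k\frac{\eta^2}{|\lambda_k-z|^2}.
\]
Thus $N$ is a smoothed count of the eigenvalues within distance $\eta$ of $E$. It increases with $\eta$.

On each $\mathbb D_j$, these quantities and their derivatives of bounded order, in $z$ and in the entries of $X$, are at most $e^{CL}$. A net of mesh $e^{-L^{3/2}}$ therefore makes our estimates uniform in any bounded number of such parameters. The additive errors caused by nets and exceptional events are smaller than $e^{-CL}$ for every fixed $C$, and we do not display them. They are harmless because, for a fixed unit vector $v$ in $\mathbb C^m$ or $\mathbb C^n$, it is very likely that
\begin{equation}\label{glow}
\|g_v\|\ge M^{-6}\quad\text{on }\mathbb D_4 .
\end{equation}
This follows from Lemma \ref{A1}, since $g_v$ equals $RX^\top\Sigma v$ or $Rv$.

\begin{lemma}\label{lem2}
There is a constant $C_0$ with the following property. For each nonrandom $v$ in $\mathbb C^m$ or $\mathbb C^n$, it is very likely that, for all $z\in\mathbb D_4$ with $N\ge L^{C_0}$,
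\begin{gather}
\|h_v\|_\infty\le C\|g_v\|/\|R\|_F,\label{row}\\
\sqrt n\,|s|\,\|h_v\|\prec\|g_v\|,\qquad \sqrt n\,|s|\prec\|g_\one\|,\label{col}\\
n^{-1/2}\|B\|_F+\max_i|R_{ii}/s-1|\le L^CN^{-1/2}\le1/2.\label{diag}
\end{gather}
\end{lemma}

By \eqref{diag}, $n|s|\asymp|\zeta|$. Taking $v=e_a$ in \eqref{ward} and \eqref{row} bounds $\|g_{e_a}\|$. Summing the squares of \eqref{row} and \eqref{col} over coordinate vectors bounds the remaining norms below. We obtain
\begin{equation}\label{cons}
\begin{gathered}
\frac{cN}{n\eta}\le|s|\le\frac{C\|R\|_F}{\sqrt n},\qquad \|g_{e_a}\|\le CN^{-1/2},\\
\sqrt n|s|\|B\|_F\prec\|R\|_F,\qquad |s|\|A\|_F\prec N^{-1/2},\qquad |s|^2\sum_a|A_{aa}|^2\prec\frac1n.
\end{gathered}
\end{equation}
The last bound is what makes skewness harmless for every $\Sigma$.

Let $\mathcal B\subset\mathbb C^m$ consist of the vectors $e_a$ and the diagonals of the matrices $-(\Sigma^{-1}+\xi)^{-1}$, $\xi\in\mathbb D_{12}$, normalized to unit length. This nonrandom set contains the normalized diagonal of $\Pi(z)$ for every $z\in\mathbb D_3$.

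\begin{lemma}\label{lem3}
There is $N_1=L^{C_1}$, with a constant $C_1>C_0$, such that the following is likely. For all $b\in\mathcal B$ and all $z\in\mathbb D_3$ with $N\ge N_1$,
\begin{equation}\label{iso}
\|g_\one\|\prec\|R\|_F,\qquad|\cG_{b\one}|+\|g_b\|\prec N^{-1/2},\qquad|s|^2\sum_a|A_{aa}-\Pi_{aa}|^2\prec\frac1{nN}.
\end{equation}
\end{lemma}

Consequently it is likely that, for all $k$,
\begin{equation}\label{deloc}
M^{-1}\le\lambda_k\le M^2,\qquad N(\lambda_k+ie^{-2L}\lambda_k)<N_1,\qquad(w_k^\top\one)^2\prec1 .
\end{equation}
For the first claim, Lemma \ref{A1} and $m\ge n^3$ give $X^\top X\succeq I$. If the second failed, then \eqref{diag} at that point would give
\[
n\ge\|B\|_F^2\ge\|\Sigma Xw_k\|^2/\eta^2\ge\lambda_k^2/(\|X\|^2\eta^2)\ge e^{3L},
\]
which is false. Since $N(\lambda_k+iM^2)\ge n/2$, there is then $\eta\in[M^{-2},M^2]$ with $N(\lambda_k+i\eta)=N_1$. At this point $(w_k^\top\one)^2\le\eta^2\|g_\one\|^2\prec N_1$, which is the third claim.

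\subsection{Smoothing of the spectral projector}
For $z=E+i\eta$, let $\pi\nu_z$ be a point mass $\eta$ at $z$ plus length measure on the segment from $z$ to $E+iM^3$. Then $\int(\Im\xi)^{-1}\nu_z(d\xi)\le CL$. Define
\[
\phi_z(\lambda)=\frac12+\Re\int\frac{\nu_z(d\xi)}{\lambda-\xi}.
\]
For $\lambda,E\in[0,M^2]$ and $y=(\lambda-E)/\eta$, this equals $\frac12+\frac1\pi\big(\arctan y+\frac{y}{1+y^2}\big)+O(M^{-1})$. Hence
\begin{equation}\label{step}
\sum_k|\phi_z(\lambda_k)-I(\lambda_k>E)|\le CN(z)+1 .
\end{equation}

We have no deterministic location for $\lambda_l$ or $\lambda_{l+p}$. We therefore choose $z$ at random, with probabilities that depend smoothly on the spectrum. Put $N_0=p^{1/4}$. Let $\mathbb G$ be the set of $z\in\mathbb D_3$ with $E,\eta\in M^{-3}\mathbb Z$ and $0\le E\le M^2$. It has at most $e^{CL}$ points.

On the event \eqref{deloc}, for each $j$ there is $\eta_j\in[M^{-2},M^2]$ with $N(\lambda_j+i\eta_j)=2N_0$. The nearest $z\in\mathbb G$ satisfies $N_0\le N(z)\le3N_0$, and at most $2N(z)$ eigenvalues lie between $E$ and $\lambda_j$. By \eqref{step}, the point
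\[
\theta_j(z)=N_0^{-1}\big(N(z),\ \tr\phi_z(G)-j\big)
\]
lies in $[1,3]\times[-C_2,C_2]$, for an absolute constant $C_2\geq1$. Fix a smooth $\psi:\mathbb R^2\to[0,1]$ that vanishes on this rectangle and equals $1$ outside $[\frac12,4]\times[-2C_2,2C_2]$. For $\tau=(z,z')\in\mathbb G^2$, put
\[
\chi_\tau\propto e^{-L^2\psi(\theta_{l+p}(z))}e^{-L^2\psi(\theta_l(z'))},\quad\sum_\tau\chi_\tau=1,\qquad\phi_\tau=\phi_z-\phi_{z'},\quad\nu_\tau=\nu_z-\nu_{z'}.
\]
If $l=0$, everything involving $z'$ is omitted. Call $\tau$ \emph{admissible} if $\theta_{l+p}(z)$ and $\theta_l(z')$ lie in $[\frac14,5]\times[-3C_2,3C_2]$. In that case $N\ge N_0/4$ on the support of $\nu_\tau$.

Given $X$, draw $\tau$ with probabilities $\chi_\tau$, and set
\[
\Delta_i=\sum_{j\ne i}\phi_\tau(G)_{ij},\qquad W=W_\tau=\frac1\sigma\sum_i\Delta_i=\frac1\sigma\Re\int S\,d\nu_\tau,\qquad V=\frac2{\sigma^2}\sum_i\Delta_i^2 .
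\]
On \eqref{deloc} some unnormalized weight equals $1$, while inadmissible weights are at most $e^{-L^2}$. So it is likely that $\tau$ is admissible. Then \eqref{step} gives $\sum_k|\phi_\tau(\lambda_k)-I(l<k\le l+p)|\le CN_0$.

Let $\mathcal P=\sum_{l<k\le l+p}w_kw_k^\top$. By \eqref{deloc}, $\sigma W-(Q-p)\prec N_0$ and $\|(\phi_\tau(G)-\mathcal P)\one\|^2\prec N_0$. By \eqref{diag} and \eqref{cons}, $\eta|R_{ii}-\zeta/n|\prec n^{-1/2}$ on the support of $\nu_\tau$, so $\phi_\tau(G)_{ii}-p/n\prec n^{-1/2}$. The vector $(\Delta_i)$ therefore lies within $L^C\sqrt{N_0}$ of $(\mathcal P-p/n)\one$. The squared length of the latter is $\sigma^2/2+(1-2p/n)(Q-p)$, and $Q\prec p$. Thus it is likely that
\begin{equation}\label{WV}
W-(Q-p)/\sigma\prec p^{-1/4},\qquad V\prec1,\qquad V-1\prec p^{-3/8}(1+|W|).
\end{equation}

\subsection{Convergence of $W$}
The central step is an approximate Stein identity.

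\begin{lemma}\label{lem4}
Let $1\le t\le p^{1/4}$, and let $f\in C^3(\mathbb R)$ satisfy $|f^{(j)}(y)|\le6t^j(1+|y|)^3$ for $0\le j\le3$. Then
\[
\E[Wf(W)-Vf'(W)]\prec(p^{-1/4}+t^2p^{-1/2})\,\E(1+|W|)^3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Since $tp^{-3/8}\le p^{-1/4}+t^2p^{-1/2}$, Lemma \ref{lem4} and \eqref{WV} give
\[
\E[Wf(W)-f'(W)]\prec(p^{-1/4}+t^2p^{-1/2})\,\E(1+|W|)^4 .
\]
With $f(y)=y^3$ and $t=1$, this yields $\E W^4\le3\E W^2+L^Cp^{-1/4}(1+\E W^4)$. Hence $\E W^4\le C$. By \eqref{WV} and Lemma \ref{lem1}, for every $\Sigma$ and $p\ge L^C$,
\begin{equation}\label{four}
\E(Q-p)^4\le Cp^2 .
\end{equation}

Next we follow Tikhomirov \cite{Ti} and take $f(y)=e^{iuy}$ with $|u|\le p^{1/4}$. The characteristic function $\varphi$ of $W$ satisfies $\varphi'(u)+u\varphi(u)\prec p^{-1/4}+u^2p^{-1/2}$. Integrating this equation gives
\[
\varphi(u)-e^{-u^2/2}\prec(p^{-1/4}+u^2p^{-1/2})\min(|u|,|u|^{-1}).
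\]
Esseen's smoothing inequality on $[-p^{1/4},p^{1/4}]$ yields $\sup_x|P(W\le x)-\Phi(x)|\prec p^{-1/4}$. By \eqref{WV} and Lemma \ref{lem1}, the same holds for $(Q-p)/\sigma$. This proves the first assertion.

Apply that assertion also to normal entries, with $K=2+2\sqrt{\log(mn)}$. In that case $Q/n$ has the Beta$(p/2,(n-p)/2)$ law. The second assertion follows from \eqref{TQ} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
After truncation, put $D_j=Q_j-j$ and fix $\vartheta\in(0,\varepsilon)$. Consider the integers in $[(1-\vartheta)p,(1+\vartheta)p]$ that are congruent to $p$ modulo $\lceil p^{1/4}\rceil$. For any two of them, \eqref{four} gives $\E(D_j-D_{j'})^4\le C(j-j')^2$. Apply Lemma \ref{A2} on this grid, and use the monotonicity of $Q_j$ between grid points. For large $n$ we get
\[
\E\max_{|j-p|\le\vartheta p/2}(D_j-D_p)^4\le C\vartheta^2p^2+Cp .
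\]
As $\vartheta$ is arbitrary, $D_{\hat p}-D_p=o_P(\sqrt p)$, and Theorem \ref{th1} gives the CLT. By the normal case of Theorem \ref{th1}, the standardized critical value of the $F$ test tends to the normal quantile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take the centered law on the two roots of $x^2=1+\kappa x$, where $\kappa>0$. It has variance one. For fixed $m$, the classical CLT gives
\[
n^{-1/2}(X\one,\ XX^\top-nI)\xrightarrow{d}(\xi,\ \kappa\operatorname{diag}(\xi)+H).
\]
Here $\xi\sim N(0,I_m)$, and $H$ is an independent symmetric matrix with zero diagonal and i.i.d.\ $N(0,1)$ entries above it. The limiting matrix has simple spectrum almost surely, and $\lambda_k/n\to1$ for $k\le m$. So $T^2$ converges in law to the squared length of the projection of $\xi$ on its first $p$ eigenvectors.

As $\kappa\to\infty$, this tends to the sum of squares of the $p$ largest coordinates of $\xi$. That sum tends to infinity in probability as $m\to\infty$, whereas the critical value for $T^2$ tends to a quantile of $\chi_p^2$. Choose first $m$ and then $\kappa$ large.
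\end{proof}

\appendix
\section*{Appendices}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
Appendix A.1 collects general tools, and Appendix A.3 describes how the resolvent depends on one observation. Lemmas \ref{lem2}, \ref{lem3}, \ref{lem1} and \ref{lem4} are proved, in that order, in Appendices A.2, A.4, A.5 and A.6.

\subsection{Some lemmas}
\begin{alemma}[Hoeffding and Hanson--Wright inequalities; see \cite{RV13}]\label{A1}
Let $x$ have independent standardized coordinates bounded by $K$. For a nonrandom complex vector $h$ and matrix $H$, it is very likely that
\[
|x^\top h|\le L^7\|h\|,\qquad|x^\top Hx-\tr H|\le L^7\|H\|_F .
\]
In particular, $\big|\|Hx\|^2-\|H\|_F^2\big|\le L^7\|H\|\|H\|_F$ is very likely.
\end{alemma}

\begin{alemma}[M\'oricz \cite{Mo}]\label{A2}
If $\E(\xi_j-\xi_{j'})^4\le\kappa(j-j')^2$ for $0\le j,j'\le k$, then $\E\max_{j\le k}(\xi_j-\xi_0)^4\le C\kappa k^2$, with an absolute constant $C$.
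\end{alemma}

\begin{alemma}\label{A3}
Let $O$ be a nonrandom $k\times m$ matrix with orthonormal rows, where $k\le(1-\varepsilon)n$. It is very likely that $OXX^\top O^\top\succeq e^{-CL}I$.
\end{alemma}
\begin{proof}
Put $H_j=\sum_{i\le j}Ox_ix_i^\top O^\top$, $t=e^{-5L/\varepsilon}$ and $n'=\lceil(1-\varepsilon/2)n\rceil$. Suppose that $H_{j-1}$ has at least $L^{16}$ eigenvalues not exceeding $t$. By Lemma \ref{A1}, the projection of $Ox_j$ on their eigenspace very likely has squared length at least $2$. Then $\det(H_j+t)\ge t^{-1}\det(H_{j-1}+t)$.

If $H_{n'}$ had $L^{16}$ such eigenvalues, so would every earlier $H_j$. We would get $\det(H_{n'}+t)\ge t^{k-n'}>e^{2Ln}$, contradicting $\|H_{n'}\|\le e^L$. So the corresponding eigenspace $\mathcal E$ of $H_{n'}$ has dimension less than $L^{16}$.

Lemma \ref{A1}, applied entrywise in a basis of $\mathcal E$, shows that $u^\top(H_n-H_{n'})u\ge\|u\|^2$ on $\mathcal E$. For a unit vector $u+u'$ with $u\in\mathcal E$ and $u'\perp\mathcal E$, it follows that
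\[
\|H_n^{1/2}(u+u')\|\ge\max\big(\sqrt t\|u'\|,\ \|u\|-e^{L/2}\|u'\|\big)\ge e^{-CL}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem2}}
It suffices to treat a fixed $z$. We work on the very likely event on which all the applications of Lemma \ref{A1} below succeed.

\textbf{First step: deleting a row.} This step uses the geometric approach to delocalization of Rudelson and Vershynin \cite{RV15}. Delete row and column $a$ from $\cG^{-1}$. The result has the same form and does not involve the $a$th row $r_a$ of $X$. Its Gram matrix is $X^\top(\Sigma-\Sigma e_ae_a^\top\Sigma/\Sigma_{aa})X$. By interlacing, its resolvent $R^{(a)}$ satisfies $\eta^2\|R^{(a)}\|_F^2\ge N-2$.

Solving all equations of $\cG^{-1}(h_v,g_v)=v$ except the $a$th gives
\[
g_v=g'-(h_v)_a\,(R^{(a)}r_a+g''),
\]
where $g'$ and $g''$ do not depend on $r_a$. Let $\mathcal Q$ be the orthogonal projector onto $\{g',g''\}^\perp$. Then $\|\mathcal QR^{(a)}\|\le1/\eta$ and $\|\mathcal QR^{(a)}\|_F^2\ge(N-4)/\eta^2$. By Lemma \ref{A1},
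\[
\|g_v\|\ge|(h_v)_a|\,\|\mathcal QR^{(a)}r_a\|\ge\tfrac12|(h_v)_a|\,\|R\|_F .
\]
This proves \eqref{row}.

\textbf{Second step: deleting a block of columns.} Put $\Psi=\|B\|_F/\sqrt n$. We show that \eqref{col} holds whenever $\Psi\le L^{-C'}$, for a large constant $C'$.

Let $k=\lceil L^{16}\rceil$, and fix $\lfloor n/k\rfloor$ disjoint sets of $k$ column indices. For such a set $\cI$, a superscript $\cI$ denotes deletion of these columns and a subscript $\cI$ denotes restriction to them. The equation $\cG^{-1}(h_v,g_v)=v$ gives
\begin{equation}\label{block}
h_v=h_v^{\cI}-A^{\cI}X_{\cI}(g_v)_{\cI},\qquad X_{\cI}^\top h_v^{\cI}-v_{\cI}=(z+X_{\cI}^\top A^{\cI}X_{\cI})(g_v)_{\cI}.
\end{equation}
By Lemma \ref{A1}, $\|X_{\cI}^\top h_v^{\cI}-v_{\cI}\|^2\ge\frac12(k\|h_v^{\cI}\|^2+\|v_{\cI}\|^2)$. By the same lemma, $\|z+X_{\cI}^\top A^{\cI}X_{\cI}\|$ and $\|A^{\cI}X_{\cI}\|_F$ are at most
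\[
\kappa=|z+\tr A^{\cI}|+L^C\|A^{\cI}\|_F .
\]
Therefore
\begin{equation}\label{block2}
\|h_v^{\cI}\|+\|v_{\cI}\|+\|h_v\|\le C\kappa\|(g_v)_{\cI}\| .
\end{equation}
This holds for every block, for the given $v$, for $\one$ and for all coordinate vectors.

By averaging, some block satisfies both $\|(g_v)_{\cI}\|\le2\sqrt{k/n}\|g_v\|$ and $\|B_{\cI}\|_F\le2\sqrt k\Psi$. For this block, summing the squares of \eqref{block2} over the vectors $e_a$ gives $\|A^{\cI}\|_F\prec\kappa\Psi$. By \eqref{block}, $A=A^{\cI}-A^{\cI}X_{\cI}B_{\cI}^\top$, so $\tr A-\tr A^{\cI}\prec\kappa\Psi$. Thus $\kappa\le|s|^{-1}+L^C\Psi\kappa$, and so $\kappa\le2/|s|$. Now \eqref{block2} gives the first part of \eqref{col}. Its case $v=\one$ gives the second part.

\textbf{Third step: induction on the scale.} A superscript $i$ denotes deletion of column $i$. Let $\Psi_*=\max(\Psi,\max_i\Psi^i)$, and suppose that $\Psi_*\le L^{-C'}$. The second step applies to $X$ and to each of these minors. Summing over $v=e_a$ gives $|s^i|\|A^i\|_F\prec\Psi_*$. Schur's formulas read
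\[
R_{ii}=-(z+x_i^\top A^ix_i)^{-1},\qquad\tr A-\tr A^i=R_{ii}\,x_i^\top(A^i)^2x_i .
\]
With Lemma \ref{A1}, they yield $|R_{ii}/s-1|+|s^i/s-1|\prec\Psi_*$. Hence $|s|\asymp|s^i|\asymp|\zeta|/n\ge N/(n\eta)$.

Summing \eqref{col} over $v=e_j$ now gives $\Psi\prec\|R\|_F/(n|s|)\le CN^{-1/2}$. The same bound holds for $\Psi^i$, since $N^i\le N+2$. For $C_0$ large, we have shown that
\[
\Psi_*\le L^{-C'}\quad\Longrightarrow\quad\Psi_*\le L^CN^{-1/2}\le\tfrac12L^{-C'} .
\]
The hypothesis holds for $\eta\ge M^2$, because $\|B\|_F\le Me^{L/2}/\eta$. Since $\|B\|_F^2=\sum_k\|\Sigma Xw_k\|^2/|\lambda_k-z|^2$, halving $\eta$ at most doubles $\Psi_*$. Also $N\ge L^{C_0}$ at every point above $z$. Downward induction over the $O(L)$ points $E+i2^j\eta$ proves \eqref{col} and \eqref{diag}.\qed

\subsection{Dependence on one observation}
In this subsection and in Appendices A.4 and A.6, quantities without a hat refer to the minor $(x_2,\dots,x_n)$. Quantities with a hat refer to the full sample and are regarded as functions of $x=x_1$. We write $\E_x$ for expectation given the minor, $\partial_a=\partial/\partial x_a$ for derivatives in the coordinates of $x$, and $\partial_b=\sum_ab_a\partial_a$.

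Put $\ell_v=-x^\top h_v$ for $v\in\mathbb C^m$, and $\ell_\one=1-x^\top h_\one$. Let $\gamma=s(x^\top Ax-\tr A)$ and $\beta=s/(1-\gamma)$. Block inversion and differentiation give
\begin{gather}
\hat R_{11}=\beta,\quad(\hat g_v)_1=\beta\ell_v,\quad\hat\cG_{vv'}=\cG_{vv'}+\beta\ell_v\ell_{v'},\quad\hat\zeta=\zeta+\partial_z\log\beta,\label{schur}\\
\partial_b(\beta\ell_v)=-\beta\hat\cG_{bv}-\beta^2\ell_b\ell_v,\qquad\partial_b\hat\cG_{vv'}=-\beta\ell_v\hat\cG_{bv'}-\beta\ell_{v'}\hat\cG_{bv}.\label{der}
\end{gather}
The functions $\beta$ and $\hat\zeta$ are even in $x$. By interlacing, $|\hat\zeta-\zeta|\le C/\eta$.

Let $\mathcal T$ be the set of $x\in[-K,K]^m$ at which the bounds of Lemma \ref{A1}, with $L^9$ in place of $L^7$, hold for all linear and quadratic forms used in the argument at hand. Their coefficients depend only on the minor. They make up at most $e^{CL}$ families, each with a bounded number of continuous parameters. The set $\mathcal T$ is symmetric. Given the minor, $x\in\mathcal T$ is very likely. This remains so if a fixed set of coordinates changes sign and one coordinate is replaced by a fixed number in $[-K,K]$.

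For a smooth function $F$ of $x$, define $|F|_*=\sup_{\mathcal T}|F|$ and $[F]_j=(\sum_a|\partial_a^jF|_*^2)^{1/2}$. Put
\[
[F]=[F]_1+\sqrt n\Big(\max_a|\partial_aF|_*+[F]_2+\sum_a|\partial_a^3F|_*\Big),\qquad\nn F=|F|_*+[F].
\]
The product rule, the chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{alg}
\nn{FF'}\le C\nn F\,\nn{F'},\qquad[f(F)]\le C\sum_{j=1}^3|f^{(j)}(F)|_*[F]^j .
\end{equation}
Let $\ell=c-x^\top h$ and $\ell'=c'-x^\top h'$, and put $\kappa=|c|+\|h\|$ and $\kappa'=|c'|+\|h'\|$. Direct differentiation gives
\begin{equation}\label{lin}
|\ell|_*\prec\kappa,\qquad\nn{\ell\ell'}\prec\kappa\kappa'+\sqrt n(\kappa\|h'\|_\infty+\kappa'\|h\|_\infty),\qquad[\ell F]_2\prec\kappa n^{-1/2}[F].
\end{equation}

\begin{alemma}\label{A4}
Suppose that $F$ and its first three derivatives are bounded by $e^{CL^3}$ on $[-K,K]^m$. Let $F^o$ be the odd part of $F$. Up to additive errors $e^{-cL^4}$,
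\begin{align}
\E_x[(x^\top h)F]&\prec\|h\|\big(n^{-1/2}[F]+|F^o|_*\big),\label{flip}\\
\E_x[(b^\top x)F-\partial_bF]&\prec\|b\|[F]_2,\label{ibp}\\
\E_x\Big[F\sum_ab_a(x_a^2-1)\Big]&\prec|\partial_bF|_*+\|b\|[F]_2.\label{ibp2}
\end{align}
\end{alemma}
\begin{proof}
We use Taylor's formula in one coordinate, with integral remainder. Each remainder is an integral of derivatives at vectors with one fixed coordinate, and such vectors very likely lie in $\mathcal T$.

In \eqref{flip}, the contribution of $F^o$ is bounded directly. The function $H=(x^\top h)(F-F^o)$ is odd, so $2\E_xH(x)=\E_xH(x)-\E_xH(-x)$. Change the signs of the coordinates one at a time, as in Lindeberg's method. The first two moments are unchanged, so
\[
\E_xH\prec\sum_a|\partial_a^3H|_*\prec\|h\|\sum_a|\partial_a^3F|_*+\sum_a|h_a||\partial_a^2F|_* .
\]
This gives \eqref{flip}.

First-order expansion in $x_a$ shows that $\E_x[x_aF-\partial_aF]$ and $\E_x[(x_a^2-1)F-(\E X_{11}^3)\partial_aF]$ are both $\prec|\partial_a^2F|_*$. Multiply by $b_a$ and sum to get \eqref{ibp} and \eqref{ibp2}.
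\end{proof}

\begin{alemma}\label{A5}
Suppose that the minor satisfies the conclusions of Lemma \ref{lem2} for the coordinate vectors and for the vectors $b\in\mathbb C^m$ and $v,v'\in\mathbb C^m\cup\{\one\}$. Let $z\in\mathbb D_3$ and $N\ge N_1/5$, with $C_1$ large. Then
\begin{gather}
|\gamma|_*+[\gamma]_1+\sqrt n\max_a|\partial_a\gamma|_*\prec N^{-1/2},\qquad[\gamma]\prec1,\qquad\nn\beta\prec|s|,\label{gam}\\
\nn{\hat\zeta-\zeta}\prec1/\eta,\qquad\sqrt n|\partial_b\hat\zeta|_*\prec\|g_b\|/\eta,\label{zet}\\
\sqrt n|\beta\ell_v|_*\prec\|g_v\|,\qquad\nn{\hat\cG_{vv'}-\cG_{vv'}}\prec\|g_v\|\|g_{v'}\|/\|R\|_F.\label{Gvv}
\end{gather}
The implied constants do not depend on $C_1$.
\end{alemma}
\begin{proof}
We have $\partial_a\gamma=2s\,x^\top h_{e_a}\prec\|g_{e_a}\|/\sqrt n$, $\partial_a^2\gamma=2sA_{aa}$ and $\partial_a^3\gamma=0$. So \eqref{gam} follows from \eqref{diag}, \eqref{cons} and \eqref{alg}.

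On the disc $|z'-z|\le\eta/2$ we have $N(z')\ge N/9$ and $\|g_b(z')\|\le2\|g_b(z)\|$. Hence \eqref{gam} holds there, and $\sqrt n|\partial_b\gamma(z')|_*\prec\|g_b(z)\|$. Up to a term free of $x$, $\hat\zeta$ equals $-\partial_z\log(1-\gamma)$. Cauchy's formula now gives \eqref{zet}.

Finally, \eqref{row}, \eqref{col} and \eqref{lin} give the first part of \eqref{Gvv}, and also
\[
\nn{\beta\ell_v\ell_{v'}}\prec\|g_v\|\|g_{v'}\|\big((n|s|)^{-1}+\|R\|_F^{-1}\big).
\]
By \eqref{cons}, $n|s|\ge c\|R\|_F$. This proves the second part.
\end{proof}

\subsection{Proof of Lemma \ref{lem3}}
We use a self-normalized form of the moment recursion of He, Knowles and Rosenthal \cite{HKR}. Fix $z\in\mathbb D_3$. For $b\in\mathbb C^m$ and $v\in\mathbb R^m\cup\{\one\}$, put
\[
\cD(b,v)=b^\top(Xg_v+\zeta h_v)=b^\top(\Sigma^{-1}+\zeta)h_v+b^\top v .
\]
When $v=\one$, the expressions $b^\top v$ and $\Pi v$ are read as zero. Then
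\begin{equation}\label{Pi}
\cG_{bv}=b^\top\Pi v-\cD(\Pi b,v),\qquad\|\Pi\|\le\eta/N,\qquad\Im\Pi=(N/\eta)\Pi^*\Pi .
\end{equation}
We consider pairs $(\cD,\varrho)$ of two types.
\begin{itemize}
\item[(I)] $\cD=\cD(b,v)$ and $\varrho^2=\varrho_v^2=\|g_v\|^2+M^{-12}$. Here $b$ is a unit vector in $\mathbb R^m$, and $v$ is either such a vector or $\one$.
\item[(II)] $\cD=S$ and $\varrho^2=\|g_\one\|^2+\|R\|_F^2$.
\end{itemize}
Fix a smooth $\psi_1:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put
\[
\omega=e^{-L^2\psi_1(N/N_1)},\qquad Z=\omega\cD/\varrho,\qquad\delta=N_1^{-1/2},\qquad r=\lceil L^2\rceil .
\]
Let $\mathcal M$ and $\hat{\mathcal M}$ be the suprema of the $L^{2r}$ norms $\|Z\|_{2r}$ and $\|\hat Z\|_{2r}$ over all pairs. Both are at most $e^{CL}$. We prove that, for $C_1$ large,
\begin{equation}\label{goal}
\hat{\mathcal M}\le\delta^{-1}.
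\end{equation}
Until \eqref{goal} is proved, implied constants do not depend on $C_1$.

Fix a pair and put $J=(\hat\omega/\hat\varrho)\overline{\hat Z}|\hat Z|^{2r-2}$, so that $\E|\hat Z|^{2r}=\E[\hat\cD J]$. Since the columns are exchangeable,
\begin{equation}\label{exch}
\E|\hat Z|^{2r}=\begin{cases}n\,\E[((b^\top x)\beta\ell_v+\beta\hat\cG_{bv})J]&\text{for type I},\\-n\,\E[(x^\top h_\one)\beta J]&\text{for type II}.\end{cases}
\end{equation}
If $N<N_1/5$, then $\hat\omega=\omega=e^{-L^2}$, so $Z$, $\hat Z$ and the integrands in \eqref{exch} are negligible. Minors violating Lemma \ref{lem2} or \eqref{glow} contribute at most $e^{CL^3-cL^4}$. For all other minors, Lemma \ref{A5} and \eqref{ward} give
\begin{equation}\label{norm}
\nn{\hat\omega/\omega-1}+\nn{\varrho/\hat\varrho-1}\prec\delta .
\end{equation}

For each type we define below a function $Y_0\ge1+|\cD|/\varrho$ of the minor. Set
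\[
\Lambda=1+Y_0N^{-1/2},\qquad Y=\delta^{-1}+\omega Y_0 .
\]
Note that $\Lambda\le2Y_0$, $1\le\delta Y$ and $\omega\Lambda\le C\delta Y$. We shall show that $|\hat Z-Z|_*\le L^C\delta Y$. With $Y_1=|Z|+L^C\delta Y\le2Y$, we shall also show that the right side of \eqref{exch}, with $\E_x$ in place of $\E$, is
\begin{equation}\label{target}
\prec\delta Y^4Y_1^{2r-4}.
\end{equation}

\textbf{Type I.} Let $Y_0-1$ be the maximum of $|\cD(b',v')|/(\|b'\|\varrho_{v'})$ over
\[
(b',v')\in\{(b,v),\ (b,b),\ (b,e_1),\dots,(b,e_m),\ (\Pi b,v),\ (\Pi b,b),\ (\Pi v,v)\},
\]
where the last pair is omitted if $v=\one$. By \eqref{ward} and \eqref{Pi},
\[
(N/\eta)\|\Pi v\|^2\le\eta\varrho^2+Y_0\|\Pi v\|\varrho .
\]
Hence $\|\Pi v\|\le\Lambda\varrho/\|R\|_F$. Insert this in \eqref{Pi}. Then repeat the argument with $v=b$ and use \eqref{ward}. We obtain
\begin{equation}\label{b1}
|\cG_{bv}|\le2\Lambda\varrho/\|R\|_F,\qquad\|g_b\|\le C\Lambda N^{-1/2},\qquad|\cG_{bb}|\le C\Lambda^2\eta/N .
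\end{equation}

Let $\tilde b=(\Sigma^{-1}+\zeta)b$, so that $\cG_{\tilde bv'}=\cD(b,v')-b^\top v'$. By \eqref{diag}, \eqref{cons} and \eqref{b1}, we have $\|h_{\tilde b}\|_\infty\le C\Lambda$, $|\cG_{\tilde bb}|\le C\Lambda^2$ and
\[
\|h_{\tilde b}\|\le1+CY_0\|B\|_F\prec\min\Big(\sqrt n\Lambda,\ \frac{Y_0\|R\|_F}{\sqrt n|s|}\Big).
\]
Together with \eqref{lin} and Lemma \ref{A5}, these bounds give
\begin{gather*}
|\beta\ell_{\tilde b}\ell_v|_*\prec\Lambda\varrho,\qquad[\beta\ell_{\tilde b}\ell_v]\prec Y_0\varrho,\qquad\sqrt n|\beta\ell_{\tilde b}|_*\prec Y_0\|R\|_F,\\
\nn{\hat\cG_{bv}}\prec\Lambda\varrho/\|R\|_F,\qquad|\hat\cG_{bb}|_*\prec\Lambda^2\eta/N,\qquad|\hat\cG_{b\tilde b}|_*\prec\Lambda^2 .
\end{gather*}
Now $\hat\cD-\cD=\beta\ell_{\tilde b}\ell_v+(\hat\zeta-\zeta)\hat\cG_{bv}$. Using \eqref{der} and \eqref{zet}, we conclude that
\[
|\hat\cD-\cD|_*\prec\Lambda\varrho,\quad[\hat\cD]\prec Y_0\varrho,\quad\sqrt n|\partial_b\hat\cD|_*\prec\Lambda Y_0\varrho,\quad\sqrt n|\partial_b\log(\hat\omega/\hat\varrho)|_*\prec\Lambda .
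\]
By \eqref{norm}, it follows that $|\hat Z-Z|_*\prec\delta Y$, $[\hat Z]\prec Y$ and $\omega\sqrt n|\partial_b\hat Z|_*\prec\delta Y^2$. Since $J$ contains the factor $\hat\omega$, the rules \eqref{alg} yield
\[
\varrho\nn J\prec Y^3Y_1^{2r-4},\qquad\varrho\big(\sqrt n|\partial_bJ|_*+\Lambda|J|_*\big)\prec\delta Y^2Y_1^{2r-2}.
\]

Apply \eqref{ibp} to $F=\beta\ell_vJ$. By \eqref{der}, $\partial_bF+\beta\hat\cG_{bv}J=\beta\ell_v(\partial_bJ-\beta\ell_bJ)$. By \eqref{col} and \eqref{lin}, $n[F]_2\prec\varrho\nn J$. So the conditional expectation in \eqref{exch} is
\[
\prec\varrho\big(\sqrt n|\partial_bJ|_*+\|g_b\||J|_*+\nn J\big).
\]
This proves \eqref{target} for type I.

\textbf{Type II.} Let $Y_0=1+|S|/\varrho$. Since $\varrho^2=2\|R\|_F^2+\Im S/\eta$, we have $\varrho\le C\Lambda\|R\|_F$. By Lemma \ref{A5},
\[
\nn{\hat S-S}\prec\varrho^2/\|R\|_F+1/\eta\prec\Lambda\varrho .
\]
Hence $\nn{\hat Z-Z}\prec\delta Y$ and $\varrho\nn J\prec Y^3Y_1^{2r-4}$.

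The odd part of $\hat S$ is $-2\beta x^\top h_\one\prec\varrho/\sqrt n$. The odd part of $\hat\varrho^2$ is therefore $\prec\varrho/(\eta\sqrt n)\le\varrho^2/\sqrt n$, and $\hat\omega$ is even. Thus $\varrho\sqrt n|J^o|_*\prec Y_1^{2r-1}$. Now \eqref{flip} with $F=\beta J$, together with \eqref{col}, proves \eqref{target}.

\textbf{Closing the recursion.} For a fixed $b$, the vector $\Pi b/\|\Pi b\|$ lies on a nonrandom surface parametrized by $\zeta\in\mathbb D_{12}$. Pass to a net and separate real and imaginary parts. Then $\omega Y_0$ is at most $C(1+\max|Z'|)$, where $Z'$ runs over at most $e^{CL^{3/2}}$ of our variables. Since $r\ge L^2$, we get $\|Y\|_{2r}\le C(\delta^{-1}+\mathcal M)$. The bound on $|\hat Z-Z|_*$ gives $\mathcal M\le\hat{\mathcal M}+L^C\delta(\delta^{-1}+\mathcal M)$.

Suppose that $\hat{\mathcal M}>\delta^{-1}$. For $C_1$ large, we then have $\|Y\|_{2r}\le C\hat{\mathcal M}$ and $\|Y_1\|_{2r}\le(1+1/r)\hat{\mathcal M}$. By \eqref{target} and H\"older's inequality,
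\[
\hat{\mathcal M}^{2r}\le L^C\delta\,\hat{\mathcal M}^{2r}+1,
\]
which is impossible for $C_1$ large. This proves \eqref{goal}, and we now fix $C_1$.

We return to the full sample and drop the hats. By Markov's inequality and a net, it is likely that $Y_0\prec1$ whenever $N\ge N_1$, for both types. Type II gives $\|g_\one\|\prec\|R\|_F$, and \eqref{b1} gives $\|g_b\|\prec N^{-1/2}$. By \eqref{Pi},
\[
\cG_{b\one}\prec(\eta/N)\|R\|_F=N^{-1/2},\qquad A_{aa}-\Pi_{aa}\prec(\eta/N)\|g_{e_a}\| .
\]
Sum the squares of the last bound and use \eqref{cons} to get the third part of \eqref{iso}. Linearity in $b$ and a net extend the bounds to all $b\in\mathcal B$.\qed

\subsection{Truncation of the variables and of the spectrum}
We first justify the assumption of bounded entries. Put $t=\E[X_{11}^2I(|X_{11}|>K)]$. We may assume $t\le1/2$. The mean $\mu'$ of $X_{ij}I(|X_{ij}|\le K)$ satisfies $|\mu'|\le t$. Independently, with probability $|\mu'|/(K+|\mu'|)$, replace this variable by $-K\operatorname{sign}\mu'$.

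The new entries are i.i.d., centered and bounded by $K$, with variance at least $1/4$. The new matrix differs from $X$ with probability at most $2mnt$. Both $Q$ and $T^2$ are scale invariant, so we may standardize, at the cost of replacing $K$ by $2K$.

\begin{proof}[Proof of Lemma \ref{lem1}]
Let $\varsigma_1\ge\dots\ge\varsigma_m$ be the eigenvalues of $\Sigma$, and let $1\le j\le l+p$. Let $M_1=e^{CL}$, with $C$ chosen below. Define $\Sigma_{[j]}$ by clipping the eigenvalues of $\Sigma/\varsigma_j$ to $[M_1^{-1},M_1]$. A prime denotes quantities built from $\Sigma_{[j]}$. This matrix satisfies \eqref{cond}, so \eqref{deloc} applies to it. We claim that $Q_j-Q_j'\prec1$ is likely.

Normalize so that $\varsigma_j=1$. Let the rows of $O$ be the first $j$ eigenvectors of $\Sigma$, and put $Z=OX$. Then $G=Z^\top DZ+G_0$ and $G'=Z^\top D'Z+G_0'$, where $D,D'\succeq I$ are diagonal, $G_0,G_0'\succeq0$, and
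\[
\|G_0\|,\|G_0'\|\le e^L,\qquad\|G_0-G_0'\|\le e^L/M_1,\qquad\|D^{-1}-D'^{-1}\|\le1/M_1 .
\]
Put $H=(G+I)^{-1}$ and $H'=(G'+I)^{-1}$. Note that $Z^\top DZH=I-H-G_0H$, and similarly with primes. By Lemma \ref{A3}, there is $C_3\geq1$, independent of $M_1$, such that
\[
\|DZH\|,\ \|D'ZH'\|\le e^{C_3L},\qquad\lambda_j,\lambda_j'\in[e^{-C_3L},e^L].
\]
In particular $\lambda_j>0$. The identity
\[
H'-H=(D'ZH')^\top(D'^{-1}-D^{-1})(DZH)+H'(G_0-G_0')H
\]
gives $\|H-H'\|\le e^{3C_3L}/M_1$.

Let $d=\lceil2N_1\rceil$. By \eqref{deloc}, fewer than $d$ eigenvalues of $G'$ lie within $e^{-2L}\lambda_j'$ of $\lambda_j'$. So $(1+\lambda_k')^{-1}$ and $(1+\lambda_j')^{-1}$ differ by at least $e^{-(C_3+5)L}$ when $|k-j|\ge d$. We also have
\[
w_k^\top(H-H')w_{k'}'=\big((1+\lambda_k)^{-1}-(1+\lambda'_{k'})^{-1}\big)\,w_k^\top w_{k'}' .
\]
For $M_1$ large, Weyl's inequality then shows that $|w_k^\top w'_{k'}|\le n^{-4}$ in two cases: $k\le j$ and $k'\ge j+d$, or $k>j$ and $k'\le j-d$. Hence $Q'_{j-d}-1\le Q_j\le Q'_{j+d}+1$, where $Q'_k=0$ for $k\le0$. The last part of \eqref{deloc} proves the claim.

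To treat both ends of the block at once, let $\mathcal J$ be the union of the intervals $[\log(\varsigma_j/M_1),\log(\varsigma_jM_1)]$ over $j\in\{l,l+p\}\setminus\{0\}$. Define $\Sigma^\circ$ by replacing each eigenvalue $\varsigma$ of $\Sigma$ by the exponential of the length of $\mathcal J\cap(-\infty,\log\varsigma]$. Its spectrum lies in $[1,M_1^4]$, and $\Sigma^\circ_{[j]}=\Sigma_{[j]}$ for these values of $j$. Applying the claim to $\Sigma$ and to $\Sigma^\circ$ proves the lemma, with $M=M_1^4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem4}}
We use the notation of Appendix A.3, except that $W$, $V$ and $\Delta_1$ still refer to the full sample. We may take $f$ real. For each $\tau$,
\[
\Delta_1=-\Re\int\beta\,x^\top h_\one\,d\nu_\tau,\qquad\hat W_\tau=W_\tau^e+2\Delta_1/\sigma,
\]
where $\Delta_1$ is odd in $x$ and $W_\tau^e$ is even. By exchangeability,
\begin{equation}\label{stein}
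\E[Wf(W)]=\frac n\sigma\,\E\sum_\tau\hat\chi_\tau\Delta_1f(\hat W_\tau).
\end{equation}

We may restrict attention to minors that satisfy Lemmas \ref{lem2} and \ref{lem3}. Deleting a column moves each $\theta_j(z)$ by at most $CL/N_0$. So if $\tau$ is not admissible for the minor, its unnormalized weight in the full sample is at most $e^{-L^2}$. We may therefore also restrict to those $\tau$ that are admissible for the minor.

\textbf{First step: smoothness.} Let $z\in\mathbb D_3$ with $N\ge N_0/4$, and write $h=h_\one$. By \eqref{col}, \eqref{cons} and \eqref{iso},
\begin{equation}\label{hb}
\eta|s|(1+\|h\|)\prec\sqrt{N/n},\qquad1+\|h\|\prec\sqrt{n/N},\qquad\sup_{b\in\mathcal B}|b^\top h|\prec N^{-1/2}.
\end{equation}
Put $\nn F_{\mathcal B}=\nn F+\sqrt n\sup_{b\in\mathcal B}|\partial_bF|_*$. This norm obeys the same product and chain rules as $\nn\cdot$. By \eqref{der}, \eqref{lin}, \eqref{hb} and Lemma \ref{A5},
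\[
\nn{\hat\zeta-\zeta}_{\mathcal B}+\nn{\hat\cG_{\one\one}-\cG_{\one\one}}_{\mathcal B}\prec1/\eta .
\]
Integration gives $\nn{\hat W_\tau-W_\tau}_{\mathcal B}\prec1/\sigma$ and $\nn{\hat\theta_j(z)-\theta_j(z)}_{\mathcal B}\prec1/N_0$. At grid points with $N<N_0/4$, the unnormalized weight does not depend on $x$. The triangle inequality for the normalizing sums therefore gives $\nn{\hat\chi_\tau/\chi_\tau-1}_{\mathcal B}\prec1/N_0$.

Put $J=\hat\chi_\tau f(W_\tau^e)$ and $\varpi_\tau=\chi_\tau(1+|W_\tau|)^3$. The function $J$ is even. Since $1/N_0+t/\sigma\le Cp^{-1/4}$,
\begin{equation}\label{Jb}
|J|_*\le C\varpi_\tau,\qquad[J]+\sqrt n\sup_{b\in\mathcal B}|\partial_bJ|_*\prec p^{-1/4}\varpi_\tau .
\end{equation}
Moreover, $\varpi_\tau\asymp\hat\chi_\tau(1+|\hat W_\tau|)^3$ on $\mathcal T$.

\textbf{Second step: Taylor expansion.} By \eqref{hb}, $|\Delta_1|_*\prec1$. On $\mathcal T$,
\[
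f(\hat W_\tau)=f(W_\tau^e)+\frac{2\Delta_1}\sigma f'(\hat W_\tau)+O\Big(\frac{t^2\Delta_1^2}{\sigma^2}(1+|\hat W_\tau|)^3\Big).
\]
Insert this in \eqref{stein}. By exchangeability, the second term contributes $\E[Vf'(W)]$. The third contributes at most $L^Ct^2\sigma^{-1}\E[V(1+|W|)^3]$, and $V\prec1$ by \eqref{WV}. It remains to prove
\begin{equation}\label{skew}
\frac n\sigma\,\E\sum_\tau|\E_x[\Delta_1J]|\prec p^{-1/4}\,\E(1+|W|)^3 .
\end{equation}
For a symmetric entry law the left side is zero.

\textbf{Third step: the effect of skewness.} At each point of the support of $\nu_\tau$, write
\[
\beta=s(1+d+\rho),\qquad d=s\sum_a\Pi_{aa}(x_a^2-1),\qquad\rho=(\gamma-d)+\frac{\gamma^2}{1-\gamma}.
\]
By \eqref{cons}, \eqref{iso} and \eqref{Pi}, the vector $(s\Pi_{aa})_a$ has length $\prec n^{-1/2}$ and entries $\prec(nN)^{-1/2}$. It is a scalar multiple of some $b\in\mathcal B$.

Since $\partial_a^2(\gamma-d)=2s(A_{aa}-\Pi_{aa})$, the bounds \eqref{iso} and \eqref{gam} give $\nn{\gamma-d}\prec N^{-1/2}$. Every term in the first three derivatives of $\gamma^2/(1-\gamma)$ contains a factor $\gamma$ or $\partial_a\gamma$. So \eqref{gam} gives $\nn\rho\prec N^{-1/2}$. The function $\rho J$ is even. By \eqref{flip}, \eqref{hb} and \eqref{Jb},
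\[
n\eta|s|\,|\E_x[(x^\top h)\rho J]|\prec\sqrt N\,\nn\rho\,\nn J\prec\varpi_\tau .
\]
Next apply \eqref{ibp2} to $F=(x^\top h)J$. With \eqref{lin}, \eqref{hb} and \eqref{Jb}, it gives
\[
n\eta|s|\,|\E_x[(x^\top h)dJ]|\prec\sqrt n\,\eta|s|\big(|b^\top h|+n^{-1/2}\|h\|\big)\varpi_\tau\prec\varpi_\tau .
\]
Integration against $|\nu_\tau|/\eta$ multiplies these two bounds by at most $CL$.

The remaining part of $\Delta_1$ is $-x^\top h_\tau$, where $h_\tau=\Re\int sh\,d\nu_\tau$. We bound it only after integrating, so as to keep the cancellation between different scales. By \eqref{gam} and \eqref{hb}, $|\Delta_1+x^\top h_\tau|_*\prec n^{-1/2}$. Hence $n\|h_\tau\|^2\prec1+n\E_x\Delta_1^2$. By \eqref{flip} and \eqref{Jb},
\[
\frac n\sigma|\E_x[(x^\top h_\tau)J]|\prec p^{-1/4}\varpi_\tau\frac{\sqrt n\|h_\tau\|}\sigma\prec p^{-1/4}\varpi_\tau\Big(1+\frac{n\E_x\Delta_1^2}{\sigma^2}\Big).
\]
Add the three contributions, sum over $\tau$ and use exchangeability once more. The left side of \eqref{skew} is $\prec p^{-1/4}\E[(1+V)(1+|W|)^3]$. Since $V\prec1$ is likely, \eqref{skew} follows.\qed

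\end{document}
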